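# Predetermined gradient descent on a known objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the terminal gap of gradient descent when the schedule may be tuned to the objective but must serve every initial point in the unit ball. Let $s=\log_2(1+\sqrt2)$. For every $0<\varepsilon\le1/2$ and $A\ge2$ there is a dimension $d$, polynomial in $A/\varepsilon$ and independent of the horizon, with the following property. For each large $N$ there is one convex 1-smooth function on $\mathbb R^d$ on which every schedule of $N$ steps in $[0,N^A]$ leaves a gap $\Omega(N^{-s-\varepsilon})$ from some initial point. The silver schedule attains $O(N^{-s})$ without knowing the objective. For nonnegative, polynomially bounded steps, complete knowledge of the objective therefore improves the worst-case exponent by at most $\varepsilon$, even in bounded dimension.

## 1 Problem and results

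Write $\mathcal F_d$ for the convex functions on $\mathbb R^d$ with 1-Lipschitz gradient and $\min f=f(0)=0$. For a schedule $h$, put

$$x_t=x_{t-1}-h_t\nabla f(x_{t-1})\quad(1\le t\le N),\qquad E_N(f,h)=\sup_{\|x_0\|\le1}f(x_N).$$

The two orders of play give the values

$$V^+_{N,d}=\inf_{h\ge0}\ \sup_{f\in\mathcal F_d}E_N(f,h),\qquad U^A_{N,d}=\sup_{f\in\mathcal F_d}\ \inf_{h\in[0,N^A]^N}E_N(f,h).$$

The first is the usual minimax value. In the second, the schedule is chosen with full knowledge of $f$, as in the ideal limit of tuning or learning the steps.

This knowledge can be decisive. On a quadratic, use as steps the reciprocals of the eigenvalues exceeding $N^{-A}$. After at most $d$ steps the gap is below $N^{-A}$ from every initial point. Our main result shows that general smooth convex functions behave differently.

**Theorem 1.1.** *Let $0<\varepsilon\le1/2$ and $A\ge2$. There are $d\le(A/\varepsilon)^C$, with $C$ absolute, and $c_{A,\varepsilon},N_0>0$ such that, for every $N\ge N_0$, some $f\in\mathcal F_d$ satisfies*

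$$E_N(f,h)\ge c_{A,\varepsilon}\,N^{-s-\varepsilon}\qquad\text{for all }h\in[0,N^A]^N. \tag{1}$$

The function depends only on $N,A,\varepsilon$. The initial point depends on the schedule. With the silver upper bound [1], the theorem gives

$$c_{A,\varepsilon}\,N^{-s-\varepsilon}\le U^A_{N,d}\le CN^{-s}.$$

Bound (1) holds for every realization of a random schedule in $[0,N^A]^N$. Grimmer–Shu–Wang [5, Theorem 1.2] give such schedules with expected gap $O(N^{-1.277})$ from each fixed initial point; see also [4]. On our function, with $\varepsilon<0.005$, exchanging the expectation and the supremum over initial points thus changes the exponent.

The step bound is unnecessary for the minimax value. By [3, Lemma 2.1], a nonnegative schedule with worst-case gap at most $1/2$ has all steps at most $e(2N+1)^3$. Taking $A=4$ gives $V^+_{N,d}=\Omega(N^{-s-\varepsilon})$ in a dimension $d=\varepsilon^{-O(1)}$.

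### 1.1 Relation to known bounds

Ma–Chen [8] and Jung–Cho–Yun [7] developed the checkpoint method. Ye–Liu [10] reached the exponent $s$, and Jeong–Hong [6] proved the sharp bound $\Omega(N^{-s})$ for real steps in unrestricted dimension. Bell [3] obtained the exponent $s$ when $d/\log N\to\infty$; in fixed dimension the bounds of [3] have order $N^{-2}$. All these instances are chosen after the schedule. A direct sum of many of them removes that dependence, but its dimension grows with $N$.

We use several ideas from these papers:

- Turning the gradient along a backward trajectory is due to [10].
- Lemma 4.2 is a special case of [3, Lemma 3.7], which extends the splitting arguments of [7, 10].
- Averaging over step thresholds appears in [6].
- The chain of Huber functions in Section 5 is that of [7].

The new elements are a fixed family of convex pieces that realizes arbitrarily many checkpoints, and a way to store all step scales in one function of bounded dimension.

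### 1.2 Outline and conventions

A schedule whose steps sum to much more than $N^s$ tends to contain a short interval on which gradient descent can amplify a tiny displacement by a large power of $N$. Section 2 constructs this amplification at one step scale. Section 3 combines all scales, so that the initial point selects the scale and the time. Section 4 locates the interval. Section 5 carries the amplified displacement to the last iterate.

Constants $c,C,c_0,C_1$ are positive and absolute. The *mass* of an interval $I$ of steps is its sum. Put

$$n_I(a)=\sum_{t\in I}\log(1+h_t/a).$$

To *cut $I$ at level $a$*, isolate each step above $a$ and group the others greedily into *runs* of mass at most $a$. Two consecutive parts have total mass above $a$, so they contribute at least $\log2$ to $n_I(a)$. Hence there are at most $C(1+n_I(a))$ parts.

For a finite convex $\Phi$, its Moreau envelope $f(x)=\min_y\{\Phi(y)+\|x-y\|^2/(2\mu)\}$ is convex and $\mu^{-1}$-smooth, and

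$$\nabla f(x)=g\iff g\in\partial\Phi(x-\mu g). \tag{2}$$

We call $x-\mu g$ the proximal point. If $\Phi$ is a finite maximum of convex pieces, $\partial\Phi$ is the convex hull of the subdifferentials of the maximal pieces.

## 2 Backward trajectories at one scale

Let $\Lambda\ge16^3$ be a power of 16, to be fixed in Proposition 4.3. Put

$$\eta=\frac1\Lambda,\quad \gamma=\frac1{4\Lambda^2},\quad \lambda=\frac{\gamma\eta}4,\quad \tau=\Lambda^{-6},\quad \chi_0=1+\frac{11}\Lambda,\quad r_k=e^{k/(72\Lambda)}\ \ (k\in\mathbb Z).$$

### 2.1 Corners and ramps

The first lemma is a snowflake embedding in the spirit of Assouad [2].

**Lemma 2.1** (Directions). *There are $D=O(\log\Lambda)$, nonnegative orthants $\mathcal P_0,\mathcal P_1\subset\mathbb R^D$ on disjoint sets of coordinates, and unit vectors $u_k\in\mathcal P_k$, with the index of $\mathcal P$ taken modulo 2, such that*

$$\langle u_k,u_l\rangle\le r_k/r_l\qquad\text{whenever }\Lambda^{-4}\le r_k/r_l\le1 .$$

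*Proof.* Identify the 16 hexadecimal digits with the points of $\{0,1\}^4$. For $0\le i<\Lambda$, let $i_1,i_2,\dots$ be the finitely many digits of $i/\Lambda$, and put $V_i=\sum_t4^{-t}i_t\in[0,1/3]^4$. If $i,i'$ first differ in digit $t$, then $\|V_i-V_{i'}\|\ge\frac23 4^{-t}$ and $|i-i'|/\Lambda\le16^{1-t}$. The unit vectors $U_i=(V_i,\sqrt{1-\|V_i\|^2})$ therefore satisfy

$$\langle U_i,U_{i'}\rangle\le1-\frac{|i-i'|}{72\Lambda}.$$

Let $n=\lceil288\log\Lambda\rceil+2$ and take $2n$ blocks of five coordinates. For $k=j\Lambda+i$, let $u_k$ be $U_i$ placed in the block indexed by $(k\bmod2,\ j\bmod n)$. Two indices in the stated range either have the same $j$ or use different blocks. $\square$

We work at points $y=(x,z)\in\mathbb R^D\times\mathbb R$, with $z=0$ on $\mathcal P_0,\mathcal P_1$. Let $K_k$ be the set of $g$ such that

$$\|g-\gamma r_ku_k\|\le(1-\gamma)r_k,\qquad \operatorname{dist}\bigl(g,\ [\gamma,1]r_ku_k-\mathcal P_{k+1}\bigr)\le\tau r_k .$$

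It is compact and convex, contains $r_ku_k$, and lies in the ball of radius $r_k$. Define the *corner* of size $r_k$ and the *ramp* of size $q$ by

$$\phi_k(y)=\lambda r_k^2+\max_{g\in K_k}\langle g,\,y-\eta r_ku_k\rangle,\qquad \psi_q(y)=q|z|-q^2/16 .$$

Since $\langle g,u_k\rangle\ge(\gamma-\tau)r_k$ on $K_k$,

$$\phi_k(y)\le r_k\min\{\|y\|,\ \|x\|+\tau|z|\}-2\lambda r_k^2. \tag{3}$$

We use two finite families of pieces, both including the zero function.

- The *ramp model* has no coordinate $x$. It contains ramps whose sizes are powers of $Q=64$.
- The *full model* contains corners, and ramps whose sizes are powers of $Q=64\Lambda$.

**Lemma 2.2** (Maximal pieces). *Add to each piece of size $r$ a constant of modulus at most $\tau r^2$.*

*(a) If $\phi_l$ is present, it is maximal at all points within $\tau r_l$ of the segment $[\eta,2\Lambda]r_lu_l$.*

*(b) Among the ramps and zero, a maximal ramp has size at most $30|z|$. If $\psi_q$ is present and $|z|\ge q/10$, then every maximal piece among them is a ramp of size at least $q$, with value at least $q|z|/4$.*

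*(c) If $\|x\|\le2\tau|z|$ and a ramp with $10|z|/Q<q\le10|z|$ is present, no corner is maximal.*

*Proof.* (a) Let $y$ be within $\tau r_l$ of $(\eta r_l+\zeta)u_l$, where $\zeta\ge0$. Fix $k\ne l$, and write $\omega=\langle u_k,u_l\rangle$ and $\bar r=\max(r_k,r_l)$. Vectors in $\mathcal P_{k+1}$ are orthogonal to $u_k$ and have nonnegative inner product with $u_l$. Hence, up to a total error of $3\Lambda\tau\bar r^2$,

$$\phi_l(y)\ge\lambda r_l^2+r_l\zeta,\qquad \phi_k(y)\le\lambda r_k^2+\max_{\gamma r_k\le p\le r_k}p\,[\eta(r_l\omega-r_k)+\zeta\omega].$$

Let $\Delta$ be the difference of the right sides.

Suppose $\Lambda^{-4}\le r_k/r_l\le\Lambda^4$. Then $r_l\omega\le r_k$ and $p\omega\le r_l$. If $r_k<r_l$, this gives $\Delta\ge\lambda(r_l^2-r_k^2)$. If $r_k>r_l$, it gives

$$\Delta\ge\gamma\eta r_k(r_k-r_l)-\lambda(r_k^2-r_l^2)\ge\lambda(r_k^2-r_l^2).$$

If $r_k<\Lambda^{-4}r_l$, then $\Delta\ge\lambda(r_l^2-r_k^2)-\eta r_kr_l\ge\lambda r_l^2/2$. If $r_k>\Lambda^4r_l$, the bracket is at most $-\eta r_k/2$, so $\Delta\ge\lambda r_k^2$.

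In every case $\Delta\ge\lambda\bar r^2/(72\Lambda)>3\Lambda\tau\bar r^2$. The shifted ramps and zero are at most $5z^2\le5\tau^2r_l^2$, which is below $(\lambda-2\tau)r_l^2$.

(b) A shifted ramp with $q>30|z|$ is negative. If $|z|\ge q/10$, the shifted ramp of size $q$ is at least $q|z|/4$, while all smaller ones are at most $q|z|/64$.

(c) By (3), every shifted corner is at most $9\tau^2z^2/(4\lambda)$. By (b), some ramp exceeds $2z^2/Q$, which is larger. $\square$

### 2.2 Links

A *link* is an interval of steps of one of the following kinds, with the indicated *score*.

| Kind | Steps | Score |
|---|---|---|
| jump | steps below $1/2$ of mass $S$, then $b\ge1/2$ | $\log b-10(1+S)$ |
| turn | steps of mass $S\le\Lambda$, then $b\in[1/2,\Lambda]$ | $\log\dfrac b{\chi_0(1+S)}$ |
| bridge | any interval $I$, then $b\in[1/2,\Lambda]$ | $-C_1(1+n_I(\Lambda))\log\Lambda$ |

Jumps belong to the ramp model. Turns and bridges belong to the full model.

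Call $y$ *$B$-bounded* if $\|y\|\le B$ and, in the full model, $\operatorname{dist}(y,\mathcal P_0\cup\mathcal P_1)\le\tau^4B$.

We let the added constants of Lemma 2.2 depend affinely on an auxiliary vector $w$. Let $f(y,w)$ be the Moreau envelope, with parameter $\mu\le1$, of the maximum of the shifted pieces. Let $\mathcal G$ be a coordinate box, symmetric about zero, that contains the gradients of all shifts. Then $\nabla_wf\in\mathcal G$.

Fix $R\ge1000\Lambda$ and a terminal value $\bar w$. On a backward trajectory of mass at most $R$, the auxiliary coordinates of all iterates and proximal points lie in $\bar w+(R+1)\mathcal G$. We assume that

$$\text{on }\bar w+(R+1)\mathcal G,\text{ the shift of a piece of size }r\text{ has modulus at most }\tau r^2. \tag{4}$$

**Lemma 2.3** (Crossing a link backward). *There is a power of two $a_0=a_0(\Lambda)\ge128$ such that the following holds for $\mu\le1/a_0$. Consider a link of score $\vartheta$ in such a backward trajectory. Let $B>0$ and $B'=e^{-\vartheta}B$. Assume that all pieces of the model with sizes in $[\min(B,B')/R,\ R\max(B,B')]$ are present. If the end point of the link is $B$-bounded, gradient descent on $f$ reaches it from a $B'$-bounded point. All query points in the link have $\|y\|\le B'$.*

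*Proof.* **Turns.** Choose $k$ minimal subject to two conditions: the end point $y$ is within $\tau^4B$ of $\mathcal P_{k+1}$, and $(1-10/\Lambda)br_k\ge B$. Then

$$B/b\le r_k\le\chi_0B/b. \tag{5}$$

Rescale so that $r_k=1$, and write $u=u_k$. The point $y$ is now within $\tau^2$ of $\mathcal P_{k+1}$.

Put $g_*=(\eta u-y)/(b-\mu)$. For $\mu\le1/\Lambda$ we have $\|g_*\|\le1-2\gamma$ and $\langle g_*,u\rangle\ge2\gamma$. The component $g_\perp$ of $g_*$ orthogonal to $u$ is within $3\tau^2$ of $-\mathcal P_{k+1}$.

Let $\Pi$ be the projection onto the ball of radius $1-\gamma$ about zero. We use iterates and gradients of the form

$$\eta u+\mu(\gamma u+\xi),\qquad g=\gamma u+\Pi\xi .$$

At the last query take $\xi=g_*-\gamma u$. Then $g=g_*$, and the step $b$ lands at $y$.

For an earlier step $h=\mu t$, the preceding vector $\xi^-$ must solve

$$\xi^--t\,\Pi\xi^-=\xi+t\gamma u .$$

The intermediate value theorem gives a solution that is a multiple, at least one, of the right side. Thus $\xi=\alpha u+\beta g_\perp$ throughout, starting from $\alpha\in[\gamma,1]$ and $\beta=1$. By Bernoulli's inequality,

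$$\alpha\le\alpha^-\le\alpha+t,\qquad \frac{\beta^-}{\alpha^-}=\frac\beta{\alpha+t\gamma}\le\frac\beta\alpha\Bigl(\frac\alpha{\alpha^-}\Bigr)^\gamma .$$

Consequently

$$\mu\alpha\le\mu+S,\qquad 0\le\beta/\alpha\le1/\gamma,\qquad \mu\beta\le\mu\alpha^{1-\gamma}/\gamma\le\mu^\gamma(\Lambda+1)/\gamma .$$

Choose $a_0\ge\Lambda$ so that the last quantity is at most $\tau^4$.

Each $g$ lies within $3\tau^2/\gamma\le\tau$ of $[\gamma,1]u-\mathcal P_{k+1}$, so $g\in K_k$. The corresponding proximal point is $\eta u+\mu(\xi-\Pi\xi)$. Since $\xi-\Pi\xi$ is normal at $g$ to the ball defining $K_k$, the vector $g$ is a subgradient of $\phi_k$ there. By Lemma 2.2(a), $\phi_k$ is maximal there.

Move $w$ according to the constant gradient of the shift of $\phi_k$. By (2), we obtain a trajectory of $f$. Its query points have norm at most $(1+S)r_k\le B'$ and lie within $\tau^4r_k$ of $\mathcal P_k$.

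**Steps on ramps.** Temporarily omit the corners, so that $x$ does not move. Write $G=\partial_zf$. By Lemma 2.2(b), the proximal point has $z$-coordinate between $4z/5$ and $z$. Moreover $zG\ge0$ and $|G|\le30|z|$. For a power $q$ of $Q$,

$$|z|\le q/32\ \Rightarrow\ |G|\le q/Q,\qquad |z|\ge q/8\ \Rightarrow\ |G|\ge q,$$

where the second implication requires $\psi_q$ to be present.

To find a preimage of $(z',w')$ under a step $h$, apply the Poincaré–Miranda theorem [9] on $[z_1,z_2]\times(w'+h\mathcal G)$. The components of $w-w'-h\nabla_wf$ have opposite weak signs on opposite faces. It therefore suffices that $z-hG-z'$ have opposite weak signs at $z_1$ and $z_2$. This gives three rules.

1. If $|z'|\le Z$, a run of mass at most $Q/64$ can be crossed backward with $|z'|\le|z|\le2QZ$. Take the least $q\ge64Z$. For a step with target $z'\ge0$, use $[z',z'+hq/Q]$; negative targets are symmetric.
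2. If $|z'|\le Z$, a step $h\ge1/2$ has a preimage with $|z'|/(30h)\le|z|\le QZ/(4h)$. Take the least $q\ge2Z/h$ and use $[-q/8,q/8]$.
3. If $|z'|\le q/64$, a step $b\in[1/2,Q/64]$ has a preimage with $q/32\le z\le q/8$.

**Jumps.** Apply rule 2 to $b$. The remaining steps form at most $1+2S$ runs of mass at most one, to which rule 1 applies. The resulting bound is $128^{2+2S}B/b\le B'$.

**Bridges.** Let $H$ be the product of $30h$ over the steps $h>\Lambda$ in $I$. Apply rule 3 to $b$, with the least $q\ge32HB/\tau$. Cut $I$ at level $\Lambda$, into $p$ parts, and apply rules 1 and 2, multiplying $Z$ by $2Q$ at each part. At every query,

$$B/\tau\le|z|\le(2Q)^pq/8 .$$

Since $\|x\|\le B$, Lemma 2.2(c) shows that restoring the corners changes no gradient. Every query point is $\tau^{-4}(2Q)^pq$-bounded. Finally, $p\le C(1+n_I(\Lambda))$ and $\log H\le Cn_I(\Lambda)\log\Lambda$. A large enough absolute $C_1$ completes the proof. $\square$

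## 3 One function for all scales

From now on $N$ is large in terms of $A,\varepsilon,\Lambda$, and all steps lie in $[0,N^A]$. Choose powers of two $R,m$, and define $L$, by

$$\tfrac12N^{\varepsilon/48}<R\le N^{\varepsilon/48},\qquad N^{s+\varepsilon/2}\le m<2N^{s+\varepsilon/2},\qquad L=(A+2)\log N .$$

A *scale* is a power of two $a\in[a_0,m]$. An *amplifier at scale $a$* is an interval of the schedule that satisfies the following conditions after all steps are divided by $a$:

- its mass is at most $R$;
- it is a succession of links of one model, with total score at least $L$;
- it is immediately preceded by a step of size at least $1/2$.

We give each scale an address on a circle, so that only the pieces of the selected scale can be active. Gradient descent moves the address, and a displacement caused by large pieces would disturb the small ones. We therefore use a separate circle for each polynomial range of sizes.

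**Proposition 3.1** (Amplification). *For each model there is $\mathcal A\in\mathcal F_{d'}$, with $d'=O(\log\Lambda+A/\varepsilon)$, that is nonincreasing in one coordinate $v$ and has the following property. Suppose an interval $J$ of a schedule contains an amplifier of that model, and let $-R^{-9}\le\bar v\le0$. Then there are $T\in J$ and an initial point of norm at most $C\sqrt{A/\varepsilon}$ such that gradient descent on $\mathcal A$ has $v\le\bar v$ before step $T$ and $v=\bar v+R^{-10}$ after it.*

*Proof.* **The function.** Take all pieces $p$ of the model with sizes $r\in[R^{-8}e^{-L},R^{-5}]$. Define $i(r)$ by $R^{-i-1}<r\le R^{-i}$. Introduce a variable $c_i\in\mathbb R^2$ for each of the $O(A/\varepsilon)$ values of $i$, and two scalar variables $v,o$. Assign equally spaced unit vectors $\omega_a\in\mathbb R^2$ to the scales. There are $O(\log N)$ scales, so $1-\langle\omega_a,\omega_{a'}\rangle\ge2/R$ for $a\ne a'$.

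Put

$$p_a=p(y)-R^{-3}r\Bigl(1-\langle\omega_a,c_{i(r)}\rangle+v\,\mathbf 1_{\{r\ge R^{-8}\}}\Bigr),$$

$$\Phi=\max\Bigl\{0,\ e^{-L}o,\ \max_{p,a}\ p_a/a\Bigr\}.$$

Let $\mathcal A$ be the Moreau envelope of $\Phi$ with parameter one. By (3), $\Phi(0)=0$. Thus $\mathcal A\in\mathcal F_{d'}$, and $\mathcal A$ is nonincreasing in $v$.

**The trajectory on the amplifier.** Let $a$ be the scale of the amplifier. Pass to a shortest succession of its links with total score at least $L$; this is again an amplifier. Every proper prefix and suffix has score below $L$, and one link has score at most $\log R$. Hence every nonempty suffix has score in $(0,L+\log R)$. Let $T$ be the last step.

First retain only zero and the pieces $p_a/a$ of this scale. Their envelope, run with steps $h_t$, has the same trajectories as the function of Section 2.2, with $\mu=1/a$, run with steps $h_t/a$.

Here $w=((c_i),v)$. Prescribe the terminal values $c_i=\omega_a$ and $v=\bar v+R^{-10}$. The box $\mathcal G$ has half-width $R^{-3-i}$ in each coordinate of $c_i$ and $R^{-8}$ in $v$. On $\bar w+(R+1)\mathcal G$,

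$$\|c_i-\omega_a\|\le2R^{-2-i},\qquad |v|\le2R^{-7}. \tag{6}$$

The shift of a piece of size $r$ is therefore at most $4R^{-2}r^2$ in modulus, which proves (4).

Let $B_0=R^{-6}$. Take the terminal point $z=B_0$ in the ramp model and $y=B_0u_0$ in the full model. Apply Lemma 2.3 to the links in reverse order. The successive bounds lie in $[B_0e^{-L}/R,B_0]$, so all required pieces are present. The trajectory has $\|y\|\le B_0$ throughout and $\|y\|\le B_0e^{-L}$ at its start.

The last link has positive score, so it is a turn or a jump. In either case its last step increases $v$ by at least $R^{-10}$.

- For a turn, (5) gives an increase $R^{-3}br_k\ge R^{-9}$.
- For a jump, $b>e^{10}$, so rule 2 gives $b|G|\ge B_0/2$. The gradient is a convex combination of gradients of pieces, so $-\partial_vf\ge R^{-3}(|G|-R^{-8})$. Since $b\le R$, the increase is at least $R^{-3}(B_0/2-R^{-7})$.

As $v$ never decreases, $v\le\bar v$ before step $T$.

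**Other scales.** All iterates and proximal points satisfy (6) and $\|y\|\le2R^{-5}$. For $a'\ne a$ this gives

$$p_{a'}\le r(\|y\|-R^{-4})<0 .$$

Restoring these pieces changes no gradient.

**The steps before the amplifier.** Start every coordinate except $o$ at its value at the beginning of the amplifier. At that point every $p_a$ is at most $\|y\|^2/(4\lambda)\le e^{-2L}$. By (2), whenever $o\ge2e^{-L}$, the gradient of $\mathcal A$ equals $e^{-L}$ in the coordinate $o$ and vanishes in the others.

Choose the initial value of $o$ so that $o=2e^{-L}$ just before the step preceding the amplifier. This initial value is at most one, because the schedule has mass at most $N^{A+1}$. The preceding step has size at least $a/2\ge2$ and leaves $o\le0$. The piece $e^{-L}o$ then has no effect on the amplifier. $\square$

## 4 Locating an amplifier

In this section $J$ is an interval of the schedule. Write

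$$n(a)=n_J(a),\qquad \tilde n(a)=\sum_{t\in J}\min(h_t/a,1).$$

### 4.1 Two counting inequalities

Suppose $J$ is partitioned into intervals and some steps are selected. The selected steps divide the rest of each interval into *gaps*. For a selected step $b_i$, let $S_i$ be the mass of the gap before it.

**Lemma 4.1.** *If $J$ contains no amplifier, then at every scale $a$,*

$$n(a)\le C\tilde n(a)+CL(1+n(Ra)). \tag{7}$$

*For every partition into $p$ intervals and every selection of steps of size at least $a/2$,*

$$\sum_i\log\frac{b_i}{\chi_0(a+S_i)}\le C(p+n(\Lambda a))\log\Lambda+CL(1+n(Ra)). \tag{8}$$

*Proof.* Cut $J$ at level $Ra$. In each run, the steps of size at least $a/2$ divide the stretch from the first of them to the last into jumps. Their total score is below $L$. The first such step of a run contributes at most $L$ to $n(a)$, as does each isolated step. Summation gives (7).

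For (8), call a selected step *regular* if it and the previous selected step satisfy three conditions:

- they lie in the same interval of the partition and in the same run;
- both are at most $\Lambda a$;
- the gap between them has mass at most $\Lambda a$.

The number of other selected steps is at most $p+Cn(\Lambda a)+C(1+n(Ra))$. Each of them contributes at most $\log\Lambda+\log(1+b_i/(\Lambda a))$ to the left side of (8).

In each run, the selected steps of size at most $\Lambda a$ divide the stretch from the first of them to the last into links. Regard a link as a turn if it ends in a regular step, and as a bridge otherwise. The total score is below $L$. The turns supply exactly the regular terms of (8). Summing the bridge scores and using $\log\Lambda\le L$ proves the bound. $\square$

### 4.2 Nested selections

Let $1\le\chi\le4$ and $\nu=1/\log_2(1+\sqrt{1+\chi})$. In an interval, declare some positive steps to be candidates. For $a>0$, the cost of a selection of candidates, with final gap $S_*$, is

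$$(a+S_*)\prod_i\frac{\chi(a+S_i)}{b_i}. \tag{9}$$

**Lemma 4.2** (Splitting; [3, Lemma 3.7]). *Let the interval have mass $S$. Let $g_0,g_1,\dots$ be the gap masses when all candidates are selected. If the empty selection minimizes (9), then*

$$(a+S)^\nu\le\sum_j(a+g_j)^\nu .$$

*Proof.* Let $1/2<\sigma<\nu$ and $\kappa>0$. Apply the cited lemma with constant coefficient, terminal weight $a$, and potentials $z^\sigma$ and $\kappa z^\sigma$. It gives the assertion with exponent $\sigma$, provided that

$$x,y\ge a,\quad b>0,\quad w=x+y+b-a,\quad wb=\chi xy\quad\Longrightarrow\quad w^\sigma+\kappa b^\sigma\le x^\sigma+y^\sigma .$$

By [3, (20)],

$$t^{1/\nu}+(1-t)^{1/\nu}+\chi[t(1-t)]^{1/\nu}\le1\qquad(0\le t\le1).$$

Take $t=x^\nu/(x^\nu+y^\nu)$. Since $w^2\le(x+y)w+\chi xy$, we obtain $w^\nu\le x^\nu+y^\nu$. For $x\le y$, concavity gives $w^\sigma\le y^\sigma+(\sigma/\nu)x^\sigma$. Also $b\le\chi x$, because $w\ge y$. Thus $\kappa=(1-\sigma/\nu)\chi^{-\sigma}$ suffices. Let $\sigma\uparrow\nu$. $\square$

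**Proposition 4.3** (Existence of an amplifier). *There are an absolute $c_0\in(0,1/2]$ and a choice $\Lambda=\varepsilon^{-O(1)}$ such that, for large $N$, every interval $J$ with mass at most $R^{c_0}m$ and $n_J(m)\ge2\Lambda L$ contains an amplifier.*

*Proof.* Suppose that $J$ contains none.

**Growth of the count.** We claim that at every scale

$$n(a)\ge\Lambda L(1+n(Ra)),\qquad \tilde n(a)\ge c\,n(a),\qquad n(a/2)\ge2^{c_0}n(a). \tag{10}$$

For large $\Lambda$, the first inequality implies the second by (7). The second implies the third, because $n(a/2)-n(a)\ge\tilde n(a)/3$. This fixes $c_0$.

We prove the first by downward induction on $a$. If $Ra\le m$, it follows from $n(a)\ge R^{c_0}n(Ra)$ and $n(Ra)\ge1$. If $Ra>m$, the mass bound gives

$$n(Ra)\le R^{c_0-1}m/a\le(m/a)^{c_0},$$

while $n(a)\ge2\Lambda L(m/a)^{c_0}$. This proves (10).

Since $n(Ra)\le\Lambda n(\Lambda Ra)$, the last term of (8) is at most $Cn(\Lambda a)$ whenever $a\le m/\Lambda$.

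**Choice of a scale.** Put

$$\theta=\Lambda^{-\min(c_0/4,\,1/10)},\qquad \chi=e^{2\theta}.$$

For large $\Lambda$ we have $\chi/\chi_0\ge e^\theta$ and $\nu-\theta>3/4$. Since $1/(\nu-\theta)=s+O(\theta)$, a choice $\Lambda=\varepsilon^{-O(1)}$ also ensures $(\nu-\theta)(s+\varepsilon/2)>1$.

Let $a_*$ maximize $a^{\nu-\theta}n(a)$ over the scales, and put $n_*=n(a_*)\ge1$. We show that

$$a_*^{\nu-\theta}n_*=O_\Lambda(N). \tag{11}$$

This is a contradiction, because the left side is at least $m^{\nu-\theta}$.

If $a_*<\Lambda a_0$, then (11) follows from $c\,n_*\le\tilde n(a_*)\le N$. Otherwise write $a_j=2^ja_0$ and $a_\ell=a_*/\Lambda$.

**The selections.** Cut $J$ at level $a_*$, into at most $Cn_*$ parts. Let $T_{-1}$ consist of all positive steps in the runs. For $0\le j\le\ell$, let $T_j\subseteq T_{j-1}$ minimize (9), with $a=a_j$, separately in each run. Let $G_j$ be the number of gaps of $T_j$ in the runs.

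Every $b\in T_j$ is at least $a_j/2$. Indeed, let $x,y$ be $a_j$ plus the masses of its two neighboring gaps. Deleting $b$ does not lower the cost, so $\chi xy/b\le x+y+b-a_j$. If $b<a_j/2$, the left side exceeds $x+y$ and the right side does not.

Comparison with the empty selection gives, in each run,

$$\prod_i\frac{b_i}{\chi(a_j+S_i)}\ge\frac{a_j}{2a_*}.$$

Together with (8), this yields

$$\theta|T_j|\le C(n_*+n(\Lambda a_j))\log\Lambda+Cn_*\log(2a_*/a_j).$$

By the choice of $a_*$, we have $n(\Lambda a_j)\le2^{(\nu-\theta)(\ell-j)}n_*$. Hence

$$G_j\le C\theta^{-1}(\log\Lambda)\,2^{(\nu-\theta)(\ell-j)}n_*\qquad(0\le j\le\ell). \tag{12}$$

**The potential.** Let $F_j$ be the sum of the $\nu$th powers of the gap masses of $T_j$. Inserting candidates into one gap multiplies the cost by the ratio of the corresponding costs for that gap alone. The empty selection from $T_{j-1}$ is therefore optimal in every gap of $T_j$. Lemma 4.2 gives

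$$F_j\le F_{j-1}+G_{j-1}a_j^\nu .$$

Now $F_{-1}=0$ and $G_{-1}\le2N$. Summing with (12), we obtain, for large $\Lambda$,

$$F_\ell\le2Na_0^\nu+C\theta^{-2}(\log\Lambda)\Lambda^{-\nu}n_*a_*^\nu\le2Na_0^\nu+\tfrac12\Lambda^{-1/2}n_*a_*^\nu .$$

If the first term on the right is the larger, (11) follows.

Otherwise $F_\ell\le\Lambda^{-1/2}n_*a_*^\nu$. Each gap has mass at most $a_*$, so the gaps of $T_\ell$ have total mass at most $\Lambda^{-1/2}n_*a_*$. At the scale $a=a_*/\sqrt\Lambda$ this gives

$$\tilde n(a)\le G_\ell+Cn_*\le C\theta^{-1}(\log\Lambda)\,n_* .$$

On the other hand, (10) gives $\tilde n(a)\ge c\Lambda^{c_0/2}n_*$. These bounds are incompatible for large $\Lambda$. $\square$

## 5 Reaching the last iterate

An amplifier helps only if its output survives the remaining steps. We search backward from the end of the schedule, passing over very large steps by a separate mechanism. Put

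$$R_1=R^{c_0/2},\qquad P=N^\delta,\qquad \delta=\frac{c\,\varepsilon^2}{\Lambda A},$$

where $c$ is a small absolute constant.

**Lemma 5.1** (Backward search). *Let $1\le T\le N+1$, and put $M(t)=m+\sum_{t<t'<T}h_{t'}$ for $0\le t<T$. At least one of the following holds.*

*(i) $M(0)\le R_1m$.*

*(ii) Some $t\ge1$ satisfies $M(t)\le R_1m$ and $h_t\ge PM(t)$.*

*(iii) An interval of mass at most $R^{c_0}m$ ending at step $T-1$ contains an amplifier.*

*Proof.* Suppose (i) and (ii) fail. Let $t_*$ be the largest index with $M(t_*)>R_1m$, and let $J=\{t_*+1,\dots,T-1\}$. For $t\in J$ we have $M(t-1)\le2PM(t)$. Hence $J$ has mass at most $2PR_1m\le R^{c_0}m$.

For every $y\in[m,R_1m]$, the function $M$ takes a value in $[y,2Py]$ on $\{t_*\}\cup J$. Apply this to the numbers $y=(4P)^i\sqrt{R_1}\,m$ in that range. We obtain

$$\Bigl\lfloor\frac{\log R_1}{2\log(4P)}\Bigr\rfloor$$

disjoint subintervals of $J$, each of mass at least $\sqrt{R_1}\,m$. Each contributes at least $\frac12\log R_1$ to $n_J(m)$. The choice of $\delta$ gives $n_J(m)\ge2\Lambda L$, and Proposition 4.3 proves (iii). $\square$

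*Proof of Theorem 1.1.* **The function.** Let $H_\sigma$ be the one-sided Huber function, with $H_\sigma(0)=0$ and $H_\sigma'(e)=\min(\max(e,0),\sigma)$. Put

$$\sigma_i=\frac{(3/P)^i}{R^{12}m},\qquad k_*=\lceil2(A+1)/\delta\rceil .$$

For each model and each $0\le k\le k_*$, take the function $\mathcal A$ of Proposition 3.1 and rename its coordinate $v$ as $v_k$. Add coordinates $v_0,\dots,v_{k-1}$, and define

$$\mathcal A+\sum_{i=0}^kH_{\sigma_i}(e_i),\qquad e_i=v_i-v_{i-1},\quad v_{-1}=0. \tag{13}$$

Let $F$ be the direct sum of these $2(k_*+1)$ functions. It is nonnegative, convex and 5-smooth, and $F(0)=0$. Its dimension is at most $(A/\varepsilon)^C$. It does not depend on the schedule.

**The times.** Fix $h\in[0,N^A]^N$ and put $t_0=N+1$. Apply Lemma 5.1 with $T=t_i$. In case (ii), let $t_{i+1}$ be the index found and continue. Stop at $t_k$ when (ii) fails or $k=k_*$.

If the search stops in case (iii), let $t_{k+1}$ be the step supplied by Proposition 3.1; its choice does not depend on $\bar v$. Otherwise put $t_{k+1}=0$. Define

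$$M_i=m+\sum_{t_{i+1}<t<t_i}h_t\qquad(0\le i\le k).$$

For $i<k$ we have $h_{t_{i+1}}\ge PM_i$ and $\sigma_iM_i\le R^{-11}$. The second inequality also holds for $i=k$ in cases (i) and (iii). If $k=k_*$, then $\sigma_kM_k\le1$, because the schedule has mass at most $N^{A+1}$.

**The initial point.** Use a summand (13) with this $k$, and in case (iii) with the model of the amplifier. Start all other summands at zero. Choose the initial values

$$e_i=-\sigma_{i+1}(M_{i+1}-m)\qquad(0\le i<k).$$

If $t_{k+1}=0$, start with $e_k=3\sigma_kM_k$ and set the other coordinates of $\mathcal A$ to zero.

In case (iii), use the initial point of Proposition 3.1 with $\bar v=v_{k-1}\in[-kR^{-11},0]$. All Huber terms have zero gradient before step $t_{k+1}$. After that step, $e_k=R^{-10}\ge3\sigma_kM_k$.

In both cases the initial norm is at most a constant $\rho=\rho(A,\varepsilon)$.

**The chain.** We prove by downward induction on $i$ that at the iterate $x_{t_{i+1}}$ we have $e_i\ge3\sigma_iM_i$, while $e_0,\dots,e_{i-1}$ retain their initial values. This holds for $i=k$.

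Assume it for $i$. The neighboring Huber terms can only increase $e_i$. The same is true of $\mathcal A$, which is nonincreasing in $v_k$. A step $h_t$ therefore lowers $e_i$ by at most $2\sigma_ih_t$. Hence

$$e_i\ge\sigma_iM_i\ge\sigma_im\qquad\text{at }x_t,\quad t_{i+1}\le t<t_i .$$

Throughout this range $H'_{\sigma_i}(e_i)=\sigma_i$.

If $i\ge1$, it follows that $e_{i-1}$ rises by exactly $\sigma_ih_t$ at each step and reaches zero at $x_{t_i-1}$. The lower differences do not move. Step $t_i$ then gives

$$e_{i-1}=\sigma_ih_{t_i}\ge\sigma_iPM_{i-1}=3\sigma_{i-1}M_{i-1}.$$

This completes the induction. For $i=0$ we obtain $e_0\ge\sigma_0m$ at $x_N$, so

$$F(x_N)\ge\frac{\sigma_0^2m}2=\frac1{2R^{24}m}\ge\frac14N^{-s-\varepsilon}.$$

**Normalization.** Put $f(x)=F(\rho x)/(5\rho^2)$, and add unused coordinates to make the dimension independent of $N$. Then $f\in\mathcal F_d$. Up to the dilation by $\rho$, gradient descent on $f$ with steps $h$ is gradient descent on $F$ with steps $h/5$. This proves (1) with $c_{A,\varepsilon}=1/(20\rho^2)$. $\square$

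## 6 Open questions

The dimension in Theorem 1.1 depends on $A$, because the amplification must recover from a gradient as small as the reciprocal of the total mass. We do not know whether one dimension suffices for unbounded steps. The proof does not cover negative steps. It also leaves open whether a single objective of finite dimension can serve all horizons, and how small the dimension can be as a function of $\varepsilon$.

## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Mathematical Programming* 213 (2025), 1105–1118.

[2] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France* 111 (1983), 429–448.

[3] L. Bell. Predetermined gradient descent: horizon, dimension, and step signs. Preprint (September 2026).

[4] M. Divilkovskiy. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

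[5] B. Grimmer, K. Shu, and A. L. Wang. On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.

[6] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[7] M. Jung, H. Cho, and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.

[8] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[9] C. Miranda. Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana* (2) 3 (1940), 5–7.

[10] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
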